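# Diversity Creates Hubs: Sharp Limits on the Consistency of Kernel Ridge Interpolation Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge interpolation (KRI) weights were designed to keep a group of similar neighbors from dominating a nearest-neighbor vote. This report shows that they can cause exactly that, and determines by how much. For $k$ neighbors and regularization $\lambda\le k$ in the unit ball of $\mathbb R^d$, the worst-case number of decisions that a group controls per member is of order $1$ for $d=1$, $1+\log(k/\lambda)$ for $d=2$, and $(k/\lambda)^{(d-2)/(d+2)}$ for $d\ge3$, until it saturates at $k$. We then give necessary and sufficient conditions for universal consistency. With $\lambda$ fixed and $d\ge2$, KRI is universally consistent if and only if $k=O(n^{2/(d+2)})$, under the usual assumptions $k\to\infty$ and $k/n\to0$. Beyond this threshold its error tends to one along a subsequence for some problems whose Bayes error is zero. We also find the exact threshold for the older entropy-regularized weights.

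## 1 Introduction

A weighted nearest-neighbor classifier labels a test sample by a weighted vote of the $k$ training samples most similar to it. With uniform weights in $\mathbb R^d$, its error converges to the Bayes error for every distribution, provided $k\to\infty$ and $k/n\to0$. Stone's proof of this [1] rests on a geometric fact: no training sample can be a neighbor of more than a constant times $k$ others. A small group of samples therefore controls only a proportionally small number of decisions.

Chen et al. [2] argued that neighbor weights should reward similarity to the test sample, and should also discount neighbors that resemble one another. They called these goals *affinity* and *diversity*, and proposed the KRI weights to meet them. KRI comes from linear interpolation with maximum entropy (LIME) [3], with the entropy replaced by a ridge penalty. They remark that the entropy version admits a consistency proof [4], and they choose the ridge version for its computational convenience.

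We ask what becomes of Stone's geometric fact once the weights seek diversity. *How many KRI decisions can a small group of training samples control, and when is KRI still universally consistent?* We know of no earlier answer to either question.

This report makes three contributions: (1) we determine the worst-case influence of a group, up to constants, in every dimension; (2) we characterize the parameter sequences for which KRI is universally consistent, again in every dimension; and (3) for $d\ge2$ we sharpen the known consistency of LIME to a necessary and sufficient condition. Section 2 describes the weights and shows the mechanism on two examples. Section 3 treats influence and Section 4 treats consistency. Open questions are in Section 5, and the proofs are in the appendix. Table 1 lists the main symbols.

**Table 1: Key Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
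| $d$ | dimension | $w$ | weights on the $k$ neighbors |
| $n$ | number of training samples | $q$ | $\sum_j w_j^2$ |
| $\psi$ | similarity function | $e(w)$ | interpolation error |
| $\lambda$ | regularization parameter | $r$ | distance to the $k$th neighbor |
| $\Gamma_t(k,\lambda)$ | amplification factor | $\Lambda_n$ | $(k_n/\lambda_n)(k_n/n)^{2/d}$ |

## 2 Similarity-based Weights in Euclidean Space

### 2.1 Kernel Ridge Interpolation

Let $x_1,\dots,x_k$ be the neighbors of a test sample $x$, with $S_{ij}=\psi(x_i,x_j)$ and $s_j=\psi(x,x_j)$. For $\lambda>0$, the KRI weights [2, Eq. (11)] solve

$$
\begin{aligned}
\underset{w}{\text{minimize}}\quad&\tfrac12w^TSw-s^Tw+\tfrac\lambda2w^Tw\\
\text{subject to}\quad&w\succeq0,\quad\mathbf 1^Tw=1.
\end{aligned}\tag{1}
$$

Labels lie in $\{0,1\}$, and the class with more weight is predicted. Distance ties are broken uniformly at random. We consider two similarities on $\mathbb R^d$,

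$$\psi_E(x,x')=-\tfrac12\|x-x'\|^2,\qquad\psi_G(x,x')=\exp\left(-\tfrac12\|x-x'\|^2\right).$$

Both select the Euclidean nearest neighbors. For both, (1) is strictly convex on the simplex and amounts to minimizing

$$e(w)^2+\lambda\|w\|^2,\qquad e(w)=\Big\|\sum_jw_j\phi(x_j)-\phi(x)\Big\|.\tag{2}$$

For $\psi_E$ the map $\phi$ is the identity, which gives the Euclidean form of KRI [2, Eq. (10)]. For $\psi_G$ it is the Gaussian feature map, whose first derivative is an isometry and whose second derivative is bounded. In either case, for all feasible $w$,

$$e(w)\le r,\qquad\Big|\,e(w)-\big\|\textstyle\sum_jw_jx_j-x\big\|\,\Big|\le Cr^2.\tag{3}$$

Our upper bounds start from the following description of the solution.

**Observation 1 (KRI representation)** *For $\psi_E$ there is an affine function $\ell$ such that $w_j=\max\{\ell(x_j),0\}$ for every neighbor, and*

$$\ell(x)=q+\lambda\|\nabla\ell\|^2.\tag{4}$$

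See the appendix for the proof. KRI thus votes over the part of the neighborhood that lies in a half-space containing $x$. Such regions can be long and thin, so many of them can share one training sample and little else.

### 2.2 Illustrative Examples

**Example 1 (pyramid).** Take a pyramid in $\mathbb R^3$ with apex $0$ whose base is a regular polygon $v_1,\dots,v_L$. Place three identical training samples at the apex, one at each $v_l$, and one at each $v_l/4$. Let all $2L+3$ samples be neighbors of the test point $v_l/4$, and use $\psi_E$.

As $\lambda\to0$, the weights converge to the exact interpolant of least norm. The test point lies on an edge, so only the five samples on that edge can take part. Their mean is the test point, so each gets weight $1/5$. The three identical samples therefore win the vote at all $L$ test points, however large $L$ is.

**Example 2 (hyperbola).** In the plane a vertex has only two edges, but a similar effect comes from using many scales. Let $z_j=(R^j,R^{-j})$ with $R$ large. Then

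$$z_j=\frac{z_{j-1}+z_{j+1}}{R+R^{-1}}+\Big(1-\frac2{R+R^{-1}}\Big)\cdot0.\tag{5}$$

Suppose the origin holds many more samples than any single $z_j$. Weight placed there can be spread thinly, so the ridge penalty prefers (5) to using the samples at $z_j$ itself. This holds for all $j$ at once, even if the origin holds a tiny fraction of the data. The configuration resembles Bohr's staircase from the theory of differentiation of integrals [5].

## 3 Influence of a Small Group

Samples that take part in unusually many nearest-neighbor decisions are called *hubs*, and they are usually attributed to high dimension [6]. The following quantity measures their effect on a weighted vote.

**Definition 1 (Amplification Factor)** *Take more than $k$ distinct points in the unit ball of $\mathbb R^d$. For each point, compute the KRI weights with $\psi_E$ on its $k$ nearest neighbors among the others. For $0<t<1$, a nonempty subset $A$* captures *a point if that point gives total weight at least $t$ to $A$. The amplification factor $\Gamma_t(k,\lambda)$ is the supremum, over all such configurations and subsets, of the number of captured points divided by $|A|$.*

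For $t>1/2$, if all labels agree and those in $A$ are then corrupted, the leave-one-out prediction changes at every captured point. With uniform weights the corresponding factor is at most $C_d/t$ for every $k$ [1].

**Theorem 1 (Amplification by KRI)** *For $0<t<1$ and $0<\lambda\le k$,*

$$
\Gamma_t(k,\lambda)\asymp
\begin{cases}
1,&d=1,\\
\min\{k,\ 1+\log(k/\lambda)\},&d=2,\\
\min\{k,\ (k/\lambda)^{(d-2)/(d+2)}\},&d\ge3,
\end{cases}
$$

*where the constants in both directions depend only on $d$ and $t$.*

The proof is given in the appendix. The lower bounds come from Examples 1 and 2, and hold for $t$ as close to one as desired. The capturing group consists of nearly identical samples, which is the kind of group that the diversity goal is meant to discount. For $d\ge2$, the upper bound reduces the problem to counting points in convex position, by projecting radially from a hub.

## 4 Consistency

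Let $\mathrm{err}_n(P)$ be the probability of misclassification when the test sample and $n$ training samples are drawn independently from $P$. A classifier is *universally consistent* if $\mathrm{err}_n(P)$ converges to the Bayes error for every $P$ on $\mathbb R^d\times\{0,1\}$. Throughout, $k_n$ and $\lambda_n>0$ are deterministic sequences with

$$k_n\to\infty,\qquad k_n/n\to0.$$

Sufficient conditions are known for several rules that fit a model inside a neighborhood. These include trimmed local linear weights [1], local polynomials with bounded coefficients [7], and localized regularized kernel methods [8]. Unregularized relatives of KRI, such as simplicial interpolation [9] and non-negative kernel regression [10], use few samples in each vote and so retain some label noise. Hubs make even uniform $k$-NN inconsistent in infinite dimension, by an example of Preiss [11, 12]. With KRI, a failure of that last kind already occurs in the plane.

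### 4.1 Ridge Regularization

Set

$$\Lambda_n=\frac{k_n}{\lambda_n}\Big(\frac{k_n}n\Big)^{2/d}.$$

This compares the squared radius $(k_n/n)^{2/d}$ of a neighborhood with the penalty $\lambda_n/k_n$ paid by uniform weights.

**Theorem 2 (Consistency Threshold of KRI)**

*(a) Let $d\ge2$ and $\psi\in\{\psi_E,\psi_G\}$. Then KRI is universally consistent if and only if $\Lambda_n$ is bounded. If $\Lambda_n$ is unbounded, there are distributions $P$ with Bayes error zero and*

$$\limsup_{n\to\infty}\mathrm{err}_n(P)=1.$$

*These distributions include a dense $G_\delta$ set in the weak topology.*

*(b) Let $d=1$ and $\psi=\psi_E$. Then KRI is universally consistent if and only if $\log(1+\Lambda_n)=o(k_n)$.*

The proof is given in the appendix.

For fixed $\lambda$, part (b) imposes no further restriction on $k_n$, while part (a) requires $k_n=O(n^{2/(d+2)})$. In particular, part (a) excludes $k_n\asymp n^{4/(d+4)}$, the usual neighborhood size for smooth problems [13]. The failure involves no label noise, and it occurs for the positive definite similarity $\psi_G$.

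### 4.2 Entropy Regularization

The LIME weights minimize $\|\sum_jw_jx_j-x\|^2-\lambda H(w)$ over the simplex, where $H(w)=-\sum_jw_j\log w_j$. Their consistency for fixed $\lambda$ goes back to [3, 4]. The next theorem says exactly how fast $\lambda$ may decrease.

**Theorem 3 (Consistency Threshold of LIME)** *Let $d\ge2$. Then LIME is universally consistent if and only if $\lambda_n^{-1}(k_n/n)^{2/d}$ is bounded. Otherwise it fails in the manner described in Theorem 2(a).*

See the appendix for the proof. An entropy parameter $\lambda$ thus corresponds to a ridge parameter $k\lambda$. Exchanging the penalties while keeping $\lambda$ fixed weakens the regularization by a factor of $k$, which can be enough to lose consistency.

### 4.3 Two Safe Cases

The bad distributions cannot have densities when $\psi=\psi_E$. They can also be guarded against by a cap on the weights, in the spirit of Stone's trimming [1].

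**Proposition 1** *Let $\lambda_n>0$ be arbitrary.*

*(a) KRI with $\psi_E$ is consistent whenever the features have a Lebesgue density.*

*(b) Fix $B\ge1$ and add the constraints $w_j\le B/k$ to (1). The resulting classifier is universally consistent for $\psi_E$ and $\psi_G$, and its amplification factor is at most $C_dB/t$.*

The proof is given in the appendix. The capped problem is still a quadratic program with box constraints and one equality constraint.

## 5 Conclusions and Some Open Questions

The diversity term in KRI makes a neighbor valuable when it helps to reconstruct the test sample. One group of samples can be valuable in this sense to many unrelated test samples. The resulting influence is bounded on the line, logarithmic in the plane, and polynomial from dimension three on. For $d\ge2$ it rules out universal consistency exactly when $\Lambda_n$ is unbounded.

Several questions remain. Theorem 1 and Theorem 2(b) are proved only for $\psi_E$, and we do not know the corresponding answers for $\psi_G$. Our constructions use nonnegativity of the weights, so they do not apply to the signed kernel ridge regression weights of [2]. The consistency theorems concern deterministic parameter sequences and do not cover cross-validation. Finally, these are worst-case results, and it would be useful to measure amplification on real similarity data.

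## Appendix

Constants $c,C>0$ may change from line to line. In the proof of Theorem 1 they depend only on $d$ and $t$. We repeatedly use the fact that, for any $u>0$,

$$\sum_{j:\,w_j>u}w_j\le q/u.\tag{6}$$

**Proof of Observation 1:** Let $v=x-\sum_jw_jx_j$. The optimality conditions for (2) give $\lambda w_j=\max\{\nu+\langle v,x_j\rangle,0\}$ for some $\nu\in\mathbb R$. Put $\ell(y)=(\nu+\langle v,y\rangle)/\lambda$. Then

$$\ell(x)=\sum_jw_j\ell(x_j)+\|v\|^2/\lambda=q+\lambda\|\nabla\ell\|^2.\qquad\blacksquare$$

The proof of Theorem 1 needs three lemmas. In the setting of Definition 1, write $\mathcal N_i$, $\ell_i$ and $q_i$ for the neighbor set, affine function and squared weight norm of the point $x_i$. Cover $\mathbb R^d$ by $C_d$ circular cones of half-angle $\pi/12$. The first lemma is Stone's argument [1].

**Lemma 1** *Translate the points so that $x_a=0$. Let $x_i$ and $x_j$ be distinct nonzero points in the same cone, with $\|x_j\|\le\frac32\|x_i\|$. If $a\in\mathcal N_i$, then $j\in\mathcal N_i$. Consequently $a$ belongs to at most $C_dk$ neighbor sets.*

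**Proof:** The angle between $x_i$ and $x_j$ is at most $\pi/6$, so

$$\|x_i-x_j\|^2\le\|x_i\|^2+\|x_j\|\big(\|x_j\|-\sqrt3\|x_i\|\big)<\|x_i\|^2.$$

Among the points in one cone that have $a$ as a neighbor, the farthest therefore has $a$ and all the others as neighbors. There are at most $k$ such points. $\blacksquare$

**Lemma 2** *Let $d=1$ and $\psi=\psi_E$, and take finitely many points $x_i$, not necessarily distinct. For $f:\mathbb R\to[0,1]$, let $Mf(x_i)$ be the largest average of $f$ over the points in an interval containing $x_i$. Then for $K\ge1$ the weights of $x_i$ satisfy*

$$\sum_{j\in\mathcal N_i}w_jf(x_j)\le K^{-1}+2K\,Mf(x_i).$$

*Moreover, $\#\{i:Mf(x_i)\ge u\}\le(2/u)\sum_if(x_i)$ for $u>0$.*

**Proof:** If $r=0$, the weighted sum equals $f(x_i)\le Mf(x_i)$. Suppose $r>0$. For $0<\tau<q_i$, let $E_\tau=\{j\in\mathcal N_i:w_j>\tau\}$. By (4), $\ell_i(x_i)>\tau$. Hence $E_\tau\cup\{i\}$ consists of the points in an interval containing $x_i$, except that some copies of an endpoint at distance $r$ may be missing. The average of $f$ is monotone in the number of copies of each endpoint, so it is at most $Mf(x_i)$. Thus $\sum_{j\in E_\tau}f(x_j)\le2|E_\tau|Mf(x_i)$.

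Integrating over $\tau$ gives $\sum_j\min\{w_j,q_i\}f(x_j)\le2Mf(x_i)$. Weights above $Kq_i$ total at most $1/K$ by (6), and the others satisfy $w_j\le K\min\{w_j,q_i\}$. This proves the first claim. The second is the usual maximal inequality, which holds because a finite family of intervals has a subfamily with the same union and overlap at most two. $\blacksquare$

The third lemma isolates what Examples 1 and 2 have in common.

**Definition 2 (Trap)** *Let $R\ge4$. A trap with constant $G$ is a finite set $Z$ of sites in the open unit ball, including $0$. Some nonzero sites are called targets, and every target $z$ has two properties:*

*(T1) It is a convex combination of $0$ and sites in $Z\setminus\{0,z\}$, where the latter have total coefficient at most $2/R$.*

*(T2) Some linear function $F$ satisfies $\|\nabla F\|\le G$, $0\le F(z)\le2$, and $F\ge R$ on $Z\setminus\{0,z\}$.*

We use two traps, each with $L$ targets.

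*The hyperbola, for $d\ge2$.* In a coordinate plane, take $0$ and $z_j=R^{-L-2}(R^j,R^{-j})$ for $0\le j\le L+1$. The targets are $z_1,\dots,z_L$. Property (T1) is (5). The function $F(y)=R^{L+2}(R^{-j}y_1+R^jy_2)$ has $F(z_l)=R^{l-j}+R^{j-l}$, so (T2) holds with $G=2R^{2L+2}$.

*The pyramid, for $d\ge3$.* Choose unit vectors $\omega_1,\dots,\omega_L\in\mathbb R^{d-1}$ with pairwise distances at least $\delta=cL^{-1/(d-2)}$. Take $0$, the sites $v_l=\frac12(1,\omega_l)$, and the targets $v_l/R$. Property (T1) is immediate. Writing $y=(y_0,y')$, the function

$$F(y)=2Ry_0+4R^2\delta^{-2}\big(y_0-\langle\omega_l,y'\rangle\big)$$

equals $1$ at $v_l/R$ and $R$ at $v_l$. It is at least $R$ at the other nonzero sites, because $1-\langle\omega_l,\omega_{l'}\rangle\ge\delta^2/2$ for $l'\ne l$. So (T2) holds with $G=CR^2L^{2/(d-2)}$.

**Lemma 3** *Let $z$ be a target and $m>0$. Suppose each neighbor $j$ is assigned a site $\sigma_j$, with at least $R^2m$ neighbors at $0$, at most $2m$ at $z$, and at least $m$ at every other site. Suppose also that, for some $\rho\ge G\sqrt{\lambda/m}$ and all feasible $w$,*

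$$\Big|\,e(w)-\rho\big\|\textstyle\sum_jw_j\sigma_j-z\big\|\,\Big|\le R^{-1}\sqrt{\lambda/m}.\tag{7}$$

*Then KRI gives weight at least $1-7/R$ to the neighbors at $0$.*

**Proof:** Form $w^\circ$ by dividing each coefficient in (T1) equally among the neighbors at its site. Then $\|w^\circ\|^2\le5/(R^2m)$, so the objective (2) at $w^\circ$ is at most $6\lambda/(R^2m)$. The minimizer therefore satisfies

$$q\le\frac6{R^2m},\qquad\Big\|\sum_jw_j\sigma_j-z\Big\|\le\frac{\sqrt6+1}{RG}\le\frac1G.$$

By the first inequality and Cauchy–Schwarz, the weight at $z$ is at most $\sqrt{2mq}<4/R$. By the second, $\sum_jw_jF(\sigma_j)\le3$. Since $F\ge0$ on $Z$, the weight on $Z\setminus\{0,z\}$ is at most $3/R$. $\blacksquare$

**Proof of Theorem 1:** *Lower bound.* Let $\Phi$ denote the claimed order, $R=\lceil7/(1-t)\rceil$, and $L=\lfloor c_0\Phi\rfloor$ for a small constant $c_0$. If $L=0$, it suffices that $\Gamma_t\ge1$, which follows by taking $A$ to be all the points.

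Otherwise use the hyperbola if $d=2$ and the pyramid if $d\ge3$. Put $m=\lfloor k/(R^2+2L+2)\rfloor$. For small $c_0$ we have $m\ge1$ and $m\ge ck/L$, with $c$ independent of $c_0$. Place $R^2m$ points at $0$ and $m$ at every other site. Bring the total to $k+1$ by adding points at a nonzero site that is not a target.

The quantity $G^2\lambda/m$ is at most $CLR^{4L}\lambda/k$ for $d=2$, and at most $CL^{(d+2)/(d-2)}\lambda/k$ for $d\ge3$. Both are at most one when $c_0$ is small. Perturb the points to make them distinct, by so little that (7) holds with $\rho=1$. By Lemma 3, the $R^2m$ points near $0$ capture the $Lm$ points near the targets. Hence $\Gamma_t\ge L/R^2$.

*Upper bound.* Put $K=2/t$. For $d=1$, apply Lemma 2 to the indicator $f$ of $A$. Every captured point has $Mf\ge t^2/8$, so there are at most $16|A|/t^2$ of them.

Now let $d\ge2$. Lemma 1 gives $\Gamma_t\le Ck$. For a captured point $i$, let

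$$A_i=\{a\in A\cap\mathcal N_i:\ 0<\ell_i(x_a)\le Kq_i\}.$$

By (6), this set carries weight at least $t-1/K=1/K$, so

$$|A_i|\ge1/(K^2q_i).\tag{8}$$

Fix $q_*\le1/\lambda$. By (8) and Lemma 1, at most $Ckq_*|A|$ captured points have $q_i<q_*$. Let $J$ be the set of the other captured points, and put $\varepsilon=\frac12\sqrt{\lambda q_*}$.

*Step 1: select representatives.* For $i\in J$, set $g_i=2\ell_i/\ell_i(x_i)-1$. By (4),

$$g_i(x_i)=1,\qquad\|\nabla g_i\|\le\frac2{\sqrt{\lambda\ell_i(x_i)}}\le\frac1\varepsilon,\qquad|g_i(x_a)|\le2K\ \text{ for }a\in A_i.\tag{9}$$

Draw an arc from $i$ to $j\in J$ when $j\in\mathcal N_i$ and $g_i(x_j)>0$. Such a neighbor has weight above $q_i/2$, so the out-degree of $i$ is at most $2/q_i$.

We use a standard greedy selection. Every nonempty finite directed graph has a vertex whose in-degree is at most its out-degree. Select one, delete it along with all adjacent vertices, and repeat. Selecting $i$ deletes at most $1+4/q_i\le5/q_i$ vertices. The selected set $I$ spans no arcs, and (8) gives

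$$|J|\le5K^2\sum_{i\in I}|A_i|=5K^2\sum_{a\in A}|I_a|,\qquad I_a=\{i\in I:a\in A_i\}.\tag{10}$$

*Step 2: project from a hub.* Fix $a$ and translate so that $x_a=0$. Consider the points of $I_a$ in one cone, with unit axis $\omega$. At most one of them has norm below $\varepsilon/2$. Indeed, if there were two, Lemma 1 and (9) would give an arc from the farther to the nearer.

Divide the others into slabs $h\le\langle\omega,x_i\rangle<(1+\frac1{8K})h$, where $h$ runs through a geometric sequence in $[\varepsilon/4,2]$. Within a slab, norms differ by a factor below $3/2$. By Lemma 1 its points are all neighbors of one another. Since there are no arcs, $g_i(x_j)\le0$ for distinct $i,j$ in the slab.

Let $y_j=\theta_jx_j$, where $\theta_j=h/\langle\omega,x_j\rangle\in[1-\frac1{8K},1]$. These points lie in the $(d-1)$-dimensional disc of radius $h$ centered at $h\omega$ and orthogonal to $\omega$. Since $g_i(y_j)=\theta_jg_i(x_j)+(1-\theta_j)g_i(0)$, (9) gives

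$$g_i(y_i)\ge\tfrac{15}{16}-\tfrac14,\qquad g_i(y_j)\le\tfrac14\quad(j\ne i).$$

If the slab has at least two points, let $u_i$ be the normalized projection of $\nabla g_i$ onto $\omega^\perp$. Then

$$\langle u_i,y_i-y_j\rangle\ge\varepsilon/3\qquad(j\ne i).$$

*Step 3: count.* We use the device of Dudley [14] and Bronshteyn and Ivanov [15]. Move $y_i$ along $u_i$ until it meets the sphere of radius $2h$ about $h\omega$, at $p_i=y_i+b_iu_i$. Then $b_i\ge h$, and

$$\|p_i-p_j\|^2\ge2\langle y_i-y_j,\ b_iu_i-b_ju_j\rangle\ge4h\varepsilon/3.$$

The $p_i$ lie on a sphere of dimension $d-2$, so the slab has at most $C(h/\varepsilon)^{(d-2)/2}$ points. Summing over slabs and cones gives $|I_a|\le C\log(2/\varepsilon)$ for $d=2$, and $|I_a|\le C\varepsilon^{-(d-2)/2}$ for $d\ge3$.

For $d=2$, take $q_*=1/k$ and apply (10). For $d\ge3$ we have shown

$$\Gamma_t\le C\big(kq_*+(\lambda q_*)^{-(d-2)/4}\big),$$

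and the choice $\lambda q_*=(\lambda/k)^{4/(d+2)}$ completes the proof. $\blacksquare$

For the consistency proofs we drop the subscript $n$ from $k$ and $\lambda$. Let $p(x)=P(Y=1\mid X=x)$, let $X_1,\dots,X_k$ be the neighbors of $X$, and put $\beta=\sum_jw_j|p(X_j)-p(X)|$. The excess error is at most

$$2\,\mathbf E\Big|\sum_jw_jY_j-p(X)\Big|\le\mathbf E\sqrt q+2\,\mathbf E\beta.$$

It therefore suffices to show that $q\to0$ and $\beta\to0$ in probability. We use Stone's result [1] that, for every distribution,

$$\mathbf E\,\frac1k\sum_j|p(X_j)-p(X)|\to0.\tag{11}$$

**Lemma 4** *(a) For every distribution, $r(n/k)^{1/d}$ is bounded in probability.*

*(b) Let $T_K=\sum_{j:\,w_j>K/k}w_j$. If $\lim_{K\to\infty}\limsup_n\mathbf ET_K=0$, then the classifier is consistent.*

**Proof:** (a) Take a cube of side $B$ with probability at least $1-\delta$, and cover it by grid cells of side $h=b(k/n)^{1/d}$. Of the $n+1$ samples, at most $k(B/h+1)^d$ lie in cells holding $k$ or fewer. By exchangeability, $\limsup_nP(r>\sqrt d\,h)\le\delta+(B/b)^d$.

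(b) We have $q\le K/k+T_K$ and $\beta\le T_K+(K/k)\sum_j|p(X_j)-p(X)|$. Apply (11). $\blacksquare$

**Proof of Theorem 2(a):** *Sufficiency.* Comparing with uniform weights in (2) and using (3) gives $kq\le1+kr^2/\lambda$. If $\Lambda_n$ is bounded, then $kq$ is bounded in probability by Lemma 4(a). By (6), $T_K\le\min\{1,kq/K\}$, so Lemma 4(b) applies.

*Necessity.* Suppose $\Lambda_n$ is unbounded. We apply Baire's theorem to the distributions on $\mathbb R^d\times\{0,1\}$, with the weak topology.

Call a distribution *simple* if it consists of finitely many atoms at distinct locations. Simple distributions are dense and have Bayes error zero. The Bayes error is the infimum of $\mathbf E|Y-g(X)|$ over continuous $g:\mathbb R^d\to[0,1]$, so it is upper semicontinuous. It therefore vanishes on a dense $G_\delta$ set.

Let $O_n$ be the interior of the set of $(n+1)$-tuples of labeled samples on which the test sample is misclassified, however ties are broken. By the portmanteau theorem, the set

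$$U_N=\bigcup_{n\ge N}\{P:\ P^{n+1}(O_n)>1-1/N\}$$

is open. It remains to prove that every $U_N$ is dense.

Fix a simple distribution with atoms $(c_s,y_s)$ of mass $\pi_s$. Let $0<\eta<1/(4N)$ be arbitrarily small, and in particular much smaller than the distances between the $c_s$. Take the hyperbola trap with $R=15$ and $L\ge R^2/\eta$. Give mass $\eta$ to each of $0$ and $z_{L+1}$, and divide the rest equally among $z_0,\dots,z_L$. The targets then have total mass at least $1-3\eta$. From each target, $z_{L+1}$ is strictly the farthest site.

Let $n\to\infty$ along a subsequence on which $\Lambda_n\to\infty$, and put

$$k'=\frac k{1-\eta/2},\qquad m=\frac23\cdot\frac{(1-2\eta)k'}{L+1},\qquad\rho=G\sqrt{\lambda/m}.$$

Then $\rho=o((k/n)^{1/d})$. Replace atom $s$ by $\lfloor\pi_sn/k'\rfloor$ translates of $\rho Z$, sharing its mass equally. Place these copies within distance $\eta$ of $c_s$ and at least $c\eta(k/n)^{1/d}$ apart. In each copy, give the site $0$ the label $1-y_s$ and all other sites the label $y_s$. The new distribution $P$ arises by moving points at most $\eta$ and changing labels on mass $\eta$. It is thus as close to the original as we wish.

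Condition on the test sample falling at a target. The expected number of training samples in its copy is $(1+o(1))k'$. With probability tending to one, the counts in that copy are

- $(1+o(1))\eta k'$ at each of $0$ and $z_{L+1}$;
- $(1+o(1))\frac32m$ at every other site.

Since $k=(1-\eta/2)k'$, the neighbors are then all the samples of this copy away from $z_{L+1}$, together with about half of those at $z_{L+1}$. Because $\eta k'\ge\frac32R^2m$, the counting hypotheses of Lemma 3 hold. So does (7) for large $n$: its left side is $O(\rho^2)$ by (3), and its right side is $\rho/(RG)$. The wrong label therefore receives weight at least $8/15$.

The minimizer of (2) is unique, so it depends continuously on the sample positions. A small perturbation can change the neighbor set only by exchanging samples at $z_{L+1}$. Hence these configurations lie in $O_n$, and $P^{n+1}(O_n)\ge1-3\eta-o(1)$. Thus $P\in U_N$ for large $n$. $\blacksquare$

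**Proof of Theorem 2(b):** *Sufficiency.* Choose a uniformly continuous $g:\mathbb R\to[0,1]$ for which $f=|p-g|$ has small mean. By Lemma 2, applied to all $n+1$ samples,

$$\beta\le f(X)+K^{-1}+2K\,Mf(X)+\sup_{|y-X|\le r}|g(y)-g(X)|.$$

The last term tends to zero in probability. Exchangeability and Lemma 2 give $P(Mf(X)\ge u)\le2\,\mathbf Ef(X)/u$. Choosing first $K$ large and then $\mathbf Ef(X)$ small shows that $\beta\to0$ in probability.

To bound $q$, fix $B$ and an integer $m$, and let $k\ge4m$. Sort the $n+1$ samples as $x_1\le\dots\le x_{n+1}$, and let $r_i$ be the neighborhood radius of $x_i$. Call $i$ *bad* if $q_i>2/m$ and $r_i\le Bk/n$. A bad index has two properties.

- It has fewer than $m$ neighbors on one side in the ordering. Otherwise a mixture of the uniform weights on the two sides interpolates exactly, which gives $q_i\le1/m$.
- Its $m$th nearest neighbor is farther than $\sqrt{\lambda/m}$. Otherwise uniform weights on the $m$ nearest give $q_i\le2/m$.

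By symmetry, consider bad indices with fewer than $m$ neighbors on the right. Let $i_1<\dots<i_s$ be such indices, spaced at least $m$ apart, in a block of $\lfloor k/2\rfloor$ consecutive indices. Put $\Delta_l=x_{i_l}-x_{i_1-m}$.

Since $i_l$ has more than $k-m$ neighbors on its left, $\Delta_l\le r_{i_l}$. Since it has fewer than $m$ on its right, $x_{i_{l+1}}-x_{i_l}\ge r_{i_l}$ for $l<s$. Hence $\Delta_{l+1}\ge2\Delta_l$. Also $\Delta_1>\sqrt{\lambda/m}$ and $\Delta_s\le Bk/n$, so

$$4^{s-1}\le B^2m\Lambda_n/k\le B^2\Lambda_n.$$

Each block therefore contains $O\big(m+m\log(1+B^2\Lambda_n)\big)=o(k)$ bad indices. By exchangeability, the test sample is bad with probability $o(1)$. Since $B$ and $m$ are arbitrary, Lemma 4(a) gives $q\to0$ in probability.

*Necessity.* Suppose that, for some $\gamma>0$, $\Lambda_n\ge e^{4\gamma k}$ along a subsequence. Take any finitely supported feature distribution. Replace an atom of mass $\pi_s$ by $\lfloor\pi_sn/(3k)\rfloor$ clusters of equal mass, lying in a fixed small neighborhood of the atom and spaced at distances of order $k/n$. Within a cluster, the offset from its left end is $0$ with probability $1/2$. Otherwise it is $e^{-U}/n$, with $U$ uniform on $[0,\gamma k]$.

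Consider the event that the test sample has offset $\xi>0$ and that, in its cluster,

- at least $k$ training samples have offset $0$;
- exactly one training sample has offset in $[\xi/4,2\xi]$, and that offset $\xi_1$ lies in $[\xi/2,\xi)$.

By the Poisson approximation, the probability of this event has lower limit at least $ae^{-3a}/2$, where $a=3\log2/(2\gamma)$. On the event, all neighbors but one have offset below $\xi/4$. Hence $e(w)\ge\xi-\xi_1+(1-w_1)\xi/4$, where $w_1$ is the weight at $\xi_1$. Comparing with the choice $w_1=1$ in (2) gives

$$(1-w_1)^2\le16\lambda/\xi^2\le16k^3e^{-2\gamma k}\to0.$$

So one weight exceeds $1/2$, and this persists under small perturbations of the samples.

Apply the Baire argument of part (a) to feature distributions and the event $\max_jw_j>1/2$. It yields a single distribution for which this event has probability above $c_1=ae^{-3a}/4$ for infinitely many $n$. Let the labels be independent of the features, with $P(Y=1)=1/3$. For those $n$ the classifier predicts $1$ with probability at least $c_1/3$, so its excess error is at least $c_1/9$. $\blacksquare$

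**Proof of Theorem 3:** Comparing with uniform weights gives $\sum_jw_j\log(kw_j)\le r^2/\lambda$. The negative terms of this sum total at least $-1$, so $T_K\le(1+r^2/\lambda)/\log K$ for $K>1$. Sufficiency follows from Lemma 4.

For necessity, repeat the construction for Theorem 2(a) along a subsequence with $\lambda^{-1}(k/n)^{2/d}\to\infty$. Take $L$ large enough that also $\log L\ge R\log(8/\eta)$, and put $\rho=G\sqrt{\lambda\log(k/m)}$. The ratio $k/m$ is a constant no smaller than $L$, so again $\rho=o((k/n)^{1/d})$. Only Lemma 3 needs a replacement.

Let $N_0\ge\eta k/2$ be the number of neighbors at $0$, and take $w^\circ$ from the proof of that lemma. It interpolates exactly. Its entries are at most $1/N_0$ at the site $0$ and at most $1/m$ everywhere, so

$$H(w^\circ)\ge\log m,\qquad H(w^\circ)\ge\log k-\log(k/N_0)-\tfrac2R\log(k/m).$$

The LIME weights satisfy $e(w)^2\le\lambda\big(H(w)-H(w^\circ)\big)\le\lambda\log(k/m)$. Thus $\|\sum_jw_j\sigma_j-z\|\le1/G$, and (T2) bounds the weight on $Z\setminus\{0,z\}$ by $3/R$.

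If $\alpha$ is the weight at $z$, then

$$H(w^\circ)\le H(w)\le\log2+\alpha\log(2m)+(1-\alpha)\log k.$$

It follows that $\alpha\le2/R+\log(4k/N_0)/\log(k/m)\le3/R$. The wrong label receives weight at least $1-6/R>1/2$, and the rest of the argument is unchanged. $\blacksquare$

**Proof of Proposition 1:** (a) Almost every test point $x$ is a Lebesgue point at which the density is positive. Fix such an $x$, and let $r'$ be the distance to its $(k+1)$st neighbor, so that $r'\to0$ in probability. Given $r'$, the vectors $u_j=(X_j-x)/r'$, taken in random order, are i.i.d. Their law approaches the uniform law on the unit ball in total variation. Their sample mean $\bar u$ and sample covariance $\Sigma$ therefore converge in probability to $0$ and to a positive multiple of the identity.

The weights

$$w_j^\circ=\frac1k\Big(1-\bar u^T\Sigma^{-1}(u_j-\bar u)\Big)$$

sum to one and interpolate $x$ exactly. They lie in $[0,2/k]$ with probability tending to one, and on that event $q\le\|w^\circ\|^2\le2/k$. Now apply (6) and Lemma 4(b).

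(b) We have $T_K=0$ for $K\ge B$, so Lemma 4(b) gives consistency. A captured point has at least $tk/B$ neighbors in $A$, so Lemma 1 gives the bound on amplification. $\blacksquare$
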